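# Optimal Query Complexity of Common Solutions of Monotone Equilibrium Problems and Fixed-Point Problems of Bregman Relatively Nonexpansive Mappings in $\ell_r$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many evaluations are needed to approximate a common solution of a monotone Bregman–Lipschitz-type equilibrium problem and a fixed-point problem for a Bregman relatively nonexpansive mapping. Let $\varepsilon$ and $\delta$ be small tolerances for the equilibrium gap and the fixed-point residual. For normalized data in $\ell_r$, $1<r<\infty$, with the kernel $\|\cdot\|^r/r$, the worst-case number of evaluations has the exact order

$$\delta^{-\max\{2,r\}}+\varepsilon^{-1}\delta^{-\max\{2/r,\,r/2\}}.$$

For $r<2$ and $\delta=\varepsilon$, this is $\varepsilon^{-1-2/r}$, although the two problems separately need only $O(\varepsilon^{-1})$ and $O(\varepsilon^{-2})$ evaluations. The lower bound holds for randomized algorithms. The upper bound is attained by a strongly convergent extra-gradient algorithm, which works in reflexive Banach spaces for super coercive kernels with convexity and smoothness of power type on bounded sets.

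**Keywords:** equilibrium problem; Bregman relatively nonexpansive mapping; Bregman–Lipschitz-type continuity; query complexity; lower bound

**MSC:** 47H05; 47H09; 47J25; 90C60

## 1. Introduction

Consider a nonempty closed convex set $C$ in a reflexive real Banach space $X$, a bifunction $g:X\times X\to\mathbb R$ and a mapping $S:X\to X$. The common solution problem is

$$\text{find } x^*\in C \text{ with } Sx^*=x^* \text{ and } g(x^*,y)\ge 0\quad\forall y\in C. \tag{1}$$

It joins an equilibrium problem [1] to a fixed-point problem, and we write $\Omega$ for its solution set. Let $D$ be the Bregman distance of a convex function $f$, called the kernel. Eskandani, Raeisi and Rassias [2] studied bifunctions satisfying the Bregman–Lipschitz-type condition

$$g(x,z)-g(x,y)-g(y,z)\le c_1D(y,x)+c_2D(z,y),\qquad x,y,z\in C. \tag{2}$$

Extending the Hilbert space method of Yang and Liu [3], Lotfikar, Eskandani, Kim and Rassias [4] proposed the following algorithm, in which $T_n$ is a half-space containing $C$:

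$$\begin{aligned}
y_n&=\operatorname{argmin}_{C}\{\lambda_ng(x_n,\cdot)+D(\cdot,x_n)\},\\
z_n&=\operatorname{argmin}_{T_n}\{\lambda_ng(y_n,\cdot)+D(\cdot,x_n)\},\\
t_n&=\nabla f^*\big(\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(z_n)\big),\\
x_{n+1}&=\nabla f^*\big(\beta_n\nabla f(z_n)+(1-\beta_n)\nabla f(St_n)\big).
\end{aligned}$$

Their Theorem 4 asserts strong convergence for pseudomonotone $g$ and Bregman relatively nonexpansive $S$. Their Corollary 1 treats monotone Lipschitz variational inequalities. Neither gives a rate. We ask how fast this algorithm, or any other, can find a point $y\in C$ with

$$\operatorname{gap}(y):=\sup\{-g(y,u):u\in C,\ \|u-y\|\le1\}\le\varepsilon,\qquad \|y-Sy\|\le\delta. \tag{3}$$

Such a point is called an *$(\varepsilon,\delta)$-solution*. If $g(x,y)=\langle y-x,Ax\rangle$ and $C=X$, then $\operatorname{gap}(y)=\|Ay\|$.

Much is known about the two parts of (1) separately. For monotone problems, Nemirovski's method [5] reduces the dual gap of an averaged iterate to $\varepsilon$ in $O(1/\varepsilon)$ steps. This remains true under three-point conditions such as (2) [6,7]. In Hilbert spaces, anchoring gives the same order for the operator residual, first obtained up to a logarithm in [8] and then exactly in [9]. Lower bounds of order $1/\varepsilon$ are known for bilinear saddle-point problems [10] and for a single nonexpansive mapping [11]. To our knowledge, no lower bound for (1) beyond those of its two parts was known, even in Hilbert spaces.

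We show that the two costs interact. Suppose that, on bounded sets, $D(x,y)$ lies between constant multiples of $\|x-y\|^s$ and $\|x-y\|^p$. For monotone $g$ and normalized data, we find an $(\varepsilon,\delta)$-solution with

$$O\big(\delta^{-s}+\varepsilon^{-1}\delta^{-s/p}\big) \tag{4}$$

evaluations. We prove that (4) is optimal in $\ell_r$ with $f=\|\cdot\|^r/r$, where $p=\min\{2,r\}$ and $s=\max\{2,r\}$. The separate problems cost $O(\varepsilon^{-1})$ and $O(\delta^{-s})$, so the smoothness exponent $p$ enters only when they are joined. Our hard instances satisfy the hypotheses of [4, Theorem 4], and therefore limit every quantitative improvement of that theorem.

Several of our tools are borrowed. Chains of hidden directions go back to [12], and their thresholded random form is used in [13]. Accumulating anchors to remove a logarithm comes from [14,15], and a minimax version of the technique appears in [16]. The shrinking projection is from [17]. Our lower bound couples the last link of a chain to one visible coordinate, whose error a Bregman projection magnifies. Our upper bound charges both residuals to a single Bregman step, which avoids any triangle inequality for $D$.

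Section 2 fixes the model and collects preliminary facts. Section 3 contains the algorithm and the matching lower bounds. Section 4 treats variational inequalities, and Section 5 gives two examples.

## 2. Materials and Methods

Throughout, $f:X\to\mathbb R$ is convex, Gâteaux differentiable and super coercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. In particular, $\nabla f$ maps $X$ onto $X^*$. We put

$$D(x,y)=D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle.$$

**Definition 1.** Let $1<p\le2\le s<\infty$. The kernel $f$ is *of type $(p,s)$* if every ball admits constants $\alpha,\beta>0$ such that, for $x,y$ in that ball,

$$\alpha\|x-y\|^s\le D(x,y)\le\beta\|x-y\|^p. \tag{5}$$

We assume this from now on and write $q=p/(p-1)$. Such a kernel is continuous and strictly convex. Constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $X$, $f$, $p$ and $s$.

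For $\phi(t)=|t|^r/r$, we have $D_\phi(a,b)\asymp(a-b)^2(|a|+|b|)^{r-2}$. Hölder's inequality then shows that $\|\cdot\|^r/r$ is of type $(\min\{2,r\},\max\{2,r\})$ on $\ell_r$.

Let $F(S)$ be the set of fixed points of $S$. The mapping $S$ is *Bregman relatively nonexpansive* if $F(S)\ne\emptyset$ and both of the following hold:

- $D(u,Sx)\le D(u,x)$ for all $u\in F(S)$ and $x\in X$.
- If $x_n\rightharpoonup x$ and $\|x_n-Sx_n\|\to0$, then $x\in F(S)$.

An *instance* is a quadruple $(C,x_0,g,S)$ with the following properties.

- **H1.** $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$ for $x,y\in C$.
- **H2.** Condition (2) holds with $c_1=c_2=1$.
- **H3.** For $x,y,z\in C$, the function $g(x,\cdot)$ is convex and lower semicontinuous on $C$, and $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$.
- **H4.** $S$ is Bregman relatively nonexpansive, $x_0\in C$, $\|x_0\|\le1$, and some $x^*\in\Omega$ has $\|x^*\|\le1$.

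Other coefficients in (2) are handled by dividing $g$ by $\max\{c_1,c_2\}$.

**Definition 2.** An algorithm knows $X,f,C,x_0,\varepsilon$ and $\delta$. A *query to $g$* at $x\in X$ returns the whole function $g(x,\cdot)$, and a *query to $S$* returns $Sx$. All other computations are free. We denote by $N_f(\varepsilon,\delta)$ the least $N$ for which some randomized algorithm, using at most $N$ queries, returns an $(\varepsilon,\delta)$-solution with probability at least $1/2$ on every instance.

One iteration of the algorithm of [4] makes two queries to $g$ and one to $S$.

**Lemma 1.** *For all $R,M>0$, there is a constant $B$ such that $\|u\|\le R$ and $D(u,x)\le M$ imply*

$$\|x\|\le B,\qquad \|\nabla f(u)-\nabla f(x)\|\le B\,D(u,x)^{1/q}.$$

**Proof of Lemma 1.** For every $w\in X$,

$$0\le D(u+w,x)=D(u+w,u)+D(u,x)+\langle w,\nabla f(u)-\nabla f(x)\rangle.$$

Applying this to all $w$ of norm $t\in(0,1]$ and using (5), we obtain

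$$\|\nabla f(u)-\nabla f(x)\|\le D(u,x)/t+\beta t^{p-1}. \tag{6}$$

The choice $t=(D(u,x)/M)^{1/p}$ gives the second assertion, the case $u=x$ being trivial. Applied to the pair $(0,u)$, it also bounds $\nabla f(u)$. Hence $\nabla f(x)$ is bounded. Since $f(x)\le f(0)+\|x\|\|\nabla f(x)\|$, super coercivity bounds $\|x\|$. □

An *anchor function of weight $\mu$* is a finite sum $\Phi=\sum_i\nu_iD(\cdot,b_i)$ with $\nu_i>0$ and $\sum_i\nu_i=\mu$. It satisfies

$$\Phi(u)=\Phi(y)+\langle u-y,\nabla\Phi(y)\rangle+\mu D(u,y). \tag{7}$$

The next lemma is the usual proximal inequality (cf. [2]). It follows by comparing $y$ with $y+t(u-y)$ and letting $t\downarrow0$.

**Lemma 2.** *Let $Q$ be nonempty, closed and convex, let $\psi:Q\to\mathbb R$ be convex and lower semicontinuous, and let $\Phi$ be an anchor function of weight $\mu>0$. Then $\psi+\Phi$ has a unique minimizer $y$ on $Q$, and*

$$\psi(u)-\psi(y)\ge-\langle u-y,\nabla\Phi(y)\rangle=\Phi(y)-\Phi(u)+\mu D(u,y),\qquad u\in Q.$$

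For $\psi=0$ and $\Phi=D(\cdot,x)$, the minimizer is the Bregman projection $\operatorname{Proj}_Q(x)$.

**Lemma 3** ([18])**.** *Under H1 and H3, for every $a\in X$ and $\mu>0$, there is $\zeta\in C$ such that $g(\zeta,u)+\mu\langle u-\zeta,\nabla f(\zeta)-\nabla f(a)\rangle\ge0$ for all $u\in C$.*

Since $\nabla f$ is onto, Lemma 3 and (7) provide, for every anchor function $\Phi$ of weight $\mu>0$, a point $\zeta\in C$ with

$$g(\zeta,u)+\Phi(u)-\Phi(\zeta)\ge\mu D(u,\zeta),\qquad u\in C. \tag{8}$$

## 3. Main Results

Given $w\in C$ and an anchor function $\Phi$, an *extra-gradient step* computes a *trial point* $y$ and a new point $w^+$ by

$$\begin{aligned}
y&=\operatorname{argmin}_C\{g(w,\cdot)+\Phi+2D(\cdot,w)\},\\
w^+&=\operatorname{argmin}_C\{g(y,\cdot)+\Phi+2D(\cdot,w)\}.
\end{aligned} \tag{9}$$

Our algorithm performs about $2^m$ such steps for each evaluation of $S$.

---

**Algorithm 1** Anchored extra-gradient algorithm

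Choose an integer $m\ge1$. Put $L=\lceil4q\rceil$, $\nu_0=2^{-m}$ and $\nu_j=2^{j-1-m}$ for $1\le j\le m$. Set $C_0=C$ and $k=0$.

**Step 1.** Put $b_0=b_1=x_k$. Write $\Phi_j=\sum_{i=0}^j\nu_iD(\cdot,b_i)$, which has weight $\mu_j=2^{j-m}$. For $j=0,\dots,m-1$, run *phase $j$*: starting from $w=b_j$, perform $L/\mu_j$ consecutive steps (9) with $\Phi=\Phi_j$. If $j\ge1$, let $b_{j+1}$ be the last point $w^+$ of this phase.

**Step 2.** Let $y_k$ be the trial point in (9) for $w=b_m$ and $\Phi=\Phi_m$. Let $Y_k$ consist of $y_k$ and all trial points of Step 1.

**Step 3.** Compute

$$C_{k+1}=\{u\in C_k:\ g(y,u)\le0\ \ \forall y\in Y_k,\quad D(u,Sy_k)\le D(u,y_k)\}$$

and $x_{k+1}=\operatorname{Proj}_{C_{k+1}}(x_0)$. Increase $k$ by one and return to Step 1.

---

An iteration makes at most $4L\,2^m$ queries to $g$ and one query to $S$. The sets $C_k$ are closed and convex, and they contain $\Omega$ by H1 and H4. Lemma 2 gives

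$$D(u,x_k)+D(x_k,x_0)\le D(u,x_0),\qquad u\in C_k. \tag{10}$$

Two lemmas prepare the analysis.

**Lemma 4.** *If $\Phi$ has weight $\mu$, the points (9) satisfy, for all $u\in C$,*

$$\Phi(y)+D(y,w)+(1+\mu)D(u,y)\le g(y,u)+\Phi(u)+2D(u,w), \tag{11}$$

$$\Phi(y)+D(y,w)+(2+\mu)D(u,w^+)\le g(y,u)+\Phi(u)+2D(u,w). \tag{12}$$

**Proof of Lemma 4.** By Lemma 2,

$$\Phi(y)+2D(y,w)+(2+\mu)D(u,y)\le g(w,u)-g(w,y)+\Phi(u)+2D(u,w).$$

Applying H2 to $(w,y,u)$ gives (11).

By Lemma 2 again, the right side of (12) exceeds its value at $u=w^+$ by at least $(2+\mu)D(u,w^+)$. By (11), that value is at least $\Phi(y)+D(y,w)$. This proves (12). □

**Lemma 5.** *For every $k$ and every $u\in C_{k+1}$,*

$$D(u,y_k)\le2D(u,x_k),\qquad \operatorname{gap}(y_k)\lesssim2^{-m}D(u,x_k)^{1/q}.$$

**Proof of Lemma 5.** Write $x=x_k$. We have $g(y,u)\le0$ for every $y\in Y_k$. Induction with (12) therefore gives $D(u,w)\le D(u,x)$ for all points $w$ of Step 1, including the $b_j$. Then (11) gives $D(u,y)\le2D(u,x)$ for $y\in Y_k$, which proves the first assertion.

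For $1\le j\le m$, let $\zeta_j$ satisfy (8) with $\Phi=\Phi_j$, and put $e_j=D(\zeta_j,b_j)$. By monotonicity,

$$g(z,\zeta_j)\le\Phi_j(z)-\Phi_j(\zeta_j)-\mu_jD(z,\zeta_j),\qquad z\in C. \tag{13}$$

Taking $z=x^*$ gives $D(x^*,\zeta_j)\le D(x^*,x)$. By (10), every point $z$ among the $w$, $y$, $\zeta_j$ and $Sy_k$ thus satisfies $D(x^*,z)\le2D(x^*,x_0)$. By Lemma 1, all these points lie in a ball that depends only on $X$ and $f$. The rest of the proof has three parts.

*Part 1: $e_1\le2D(u,x)$.* Let $y^1,\dots,y^n$ be the trial points of phase $0$, where $n=L/\mu_0$. Put

$$\vartheta=\frac2{2+\mu_0},\qquad \lambda_i=(1-\vartheta)\vartheta^{n-i},\qquad W=\sum_{i=1}^n\lambda_iD(y^i,x).$$

Bernoulli's inequality gives

$$\Big(\frac{2}{2+\mu_j}\Big)^{L/\mu_j}\le(2/3)^L\le4^{-q}, \tag{14}$$

so $\sum_i\lambda_i=1-\vartheta^n\ge3/4$. Divide (12) by $2+\mu_0$ and iterate from $w=x$. This yields

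$$0\le D(z,x)+\frac1{\mu_0}\sum_i\lambda_ig(y^i,z)-W,\qquad z\in C.$$

The choice $z=u$ gives $W\le D(u,x)$. Since $\Phi_1=2\mu_0D(\cdot,x)$, inequality (13) gives $g(y^i,\zeta_1)\le2\mu_0(D(y^i,x)-e_1)$. The choice $z=\zeta_1$ therefore gives $0\le e_1+2W-\frac32e_1-W$. Thus $e_1\le2W\le2D(u,x)$.

*Part 2: $e_{j+1}\le D(\zeta_j,b_{j+1})\le4^{-q}e_j$ for $1\le j<m$.* In phase $j$, (12) and (13) give

$$(2+\mu_j)D(\zeta_j,w^+)\le2D(\zeta_j,w).$$

The second inequality now follows from (14). For the first, add (8) for $\zeta_j$, tested at $\zeta_{j+1}$, to (8) for $\zeta_{j+1}$, tested at $\zeta_j$. By H1,

$$\nu_{j+1}\big(D(\zeta_j,b_{j+1})-D(\zeta_{j+1},b_{j+1})\big)\ge0.$$

*Part 3: the gap.* From (11) and (13), we have $D(y_k,b_m)\le2e_m$. Comparing $b_j$ and $b_{j+1}$ with $\zeta_j$, Lemma 1 and Part 2 give

$$\|\nabla f(b_j)-\nabla f(b_{j+1})\|\lesssim4^{-j}e_1^{1/q},\qquad \|\nabla f(y_k)-\nabla f(b_m)\|\lesssim4^{-m}e_1^{1/q}.$$

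Since $b_0=b_1$, summation gives $\|\nabla f(y_k)-\nabla f(b_j)\|\lesssim4^{-j}e_1^{1/q}$ for $0\le j\le m$. Consequently, the functional

$$v=\nabla\Phi_m(y_k)+2\big(\nabla f(y_k)-\nabla f(b_m)\big)$$

satisfies $\|v\|\lesssim\sum_j2^{j-m}4^{-j}e_1^{1/q}\lesssim2^{-m}e_1^{1/q}$.

Let $z\in C$ with $\|z-y_k\|\le1$, and put $z_t=y_k+t(z-y_k)$ for $0<t\le1$. Convexity, H2 and Lemma 2 give

$$\begin{aligned}
t\,g(y_k,z)\ge g(y_k,z_t)&\ge g(b_m,z_t)-g(b_m,y_k)-D(y_k,b_m)-D(z_t,y_k)\\
&\ge-t\|v\|-2e_m-\beta t^p.
\end{aligned}$$

Dividing by $t$ and optimizing as in (6), we obtain

$$\operatorname{gap}(y_k)\lesssim\|v\|+e_m^{1/q}\lesssim2^{-m}e_1^{1/q}.$$

Part 1 completes the proof. □

**Theorem 1.** *Let $f$ be of type $(p,s)$, and assume H1–H4. Then the sequences $\{x_k\}$ and $\{y_k\}$ of Algorithm 1 converge strongly to $\operatorname{Proj}_\Omega(x_0)$. For every $K\ge1$, an index $k<K$ minimizing $D(x_{k+1},x_k)$ satisfies*

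$$\operatorname{gap}(y_k)\lesssim2^{-m}K^{-1/q},\qquad\|y_k-Sy_k\|\lesssim K^{-1/s}. \tag{15}$$

*For $\varepsilon,\delta\in(0,1]$, suitable $K$ and $m$ give an $(\varepsilon,\delta)$-solution after $O(\delta^{-s})$ queries to $S$ and $O(\delta^{-s}+\varepsilon^{-1}\delta^{-s/p})$ queries to $g$.*

**Proof of Theorem 1.** Put $\pi_k=D(x_{k+1},x_k)$. By (10), $\sum_k\pi_k\le D(x^*,x_0)\lesssim1$. Lemma 5 with $u=x_{k+1}$ gives $\operatorname{gap}(y_k)\lesssim2^{-m}\pi_k^{1/q}$ and

$$D(x_{k+1},Sy_k)\le D(x_{k+1},y_k)\le2\pi_k.$$

By (5), both $y_k$ and $Sy_k$ are within $O(\pi_k^{1/s})$ of $x_{k+1}$. This proves (15).

Take $K\asymp\delta^{-s}$ and $2^m\asymp1+\delta^{s/q}/\varepsilon$, with sufficiently large constants. Then (3) holds, and $K2^m\asymp\delta^{-s}+\varepsilon^{-1}\delta^{-s/p}$.

By (10) and (5), $\{x_k\}$ is a Cauchy sequence. Its limit $\bar x$ is the Bregman projection of $x_0$ onto $\bigcap_kC_k$, which contains $\Omega$. It remains to show that $\bar x\in\Omega$. We have $y_k\to\bar x$ and $\|y_k-Sy_k\|\to0$, so $\bar x\in F(S)$. For $z\in C$,

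$$g(z,y_k)\le-g(y_k,z)\le\max\{1,\|z-y_k\|\}\operatorname{gap}(y_k)\to0,$$

and hence $g(z,\bar x)\le0$. Applying this to $z_t=\bar x+t(z-\bar x)$ gives $0=g(z_t,z_t)\le t\,g(z_t,z)$. By H3, $g(\bar x,z)\ge0$. □

We turn to the lower bounds. Fix $\theta>0$ and integers $n\ge1$ and $d\ge4n^2/\theta^2$. Equip $\mathbb R^{n\times d}$ with

$$[h,h']=\frac1{nd}\sum_{i,j}h_{ij}h'_{ij},\qquad|h|^2=[h,h].$$

Let $\operatorname{sat}(t)=\max\{-1,\min\{1,t\}\}$. For a sign matrix $v\in\{-1,1\}^{n\times d}$ with rows $v_1,\dots,v_n$, put

$$\rho_i(h)=\frac1d\sum_{j=1}^dv_{ij}\operatorname{sat}(h_{ij}).$$

The following lemma is a version of the standard hiding argument [12,13].

**Lemma 6.** *Let $h:X\to\mathbb R^{n\times d}$ be a fixed continuous map, and consider an oracle depending on $v$. Suppose that, for each $i\le n$, a measurable rule $O_i$ depending only on $v_1,\dots,v_i$ gives the oracle's answer at every $x$ with*

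$$\rho_l(h(x))\le\theta\quad\text{for all } l\ge i.$$

*Let a randomized algorithm make fewer than $n$ queries and receive no other information about $v$. Then, for some $v$, its output $y$ satisfies $\rho_n(h(y))\le\theta$ with probability at least $3/4$.*

**Proof of Lemma 6.** Choose $v$ uniformly. We may assume that there are exactly $n-1$ queries, and we regard the output as the $n$th point.

Consider the simulated run in which the $i$th query is answered by $O_i$. Its $i$th point $x^i$ is independent of $v_i,\dots,v_n$. For $l\ge i$, Chebyshev's inequality bounds the probability that $\rho_l(h(x^i))>\theta$ by $1/(d\theta^2)$. With probability at least $3/4$, none of these at most $n^2$ events occurs. The simulated and true runs then coincide, by induction. Averaging over $v$ finishes the proof. □

For the rest of this section, let

$$X=\ell_r,\qquad f=\|\cdot\|^r/r,\qquad p=\min\{2,r\},\qquad s=\max\{2,r\}.$$

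Write $x=(\sigma,\tau,\xi)$, where $\sigma$ and $\tau$ are the first two coordinates. Put

$$(\sigma_0,\tau_0)=(0,\tfrac14)\ \text{ if } r\le2,\qquad(\sigma_0,\tau_0)=(\tfrac14,0)\ \text{ if } r>2.$$

Since $\phi''(t)=(r-1)|t|^{r-2}$ for $t\neq0$, there are $\gamma,\Gamma>0$, depending only on $r$, such that for $0<\eta,\delta\le1/48$,

$$\phi''\ge\gamma\eta^{p-2}\ \text{ on }[\sigma_0-6\eta,\sigma_0+6\eta],\qquad
\phi''\le\Gamma\delta^{s-2}\ \text{ on }[\tau_0-2\delta,\tau_0+2\delta] \tag{16}$$

almost everywhere. Index the first $nd$ coordinates of $\xi$ by pairs $(i,j)$, and define the affine map $h(x)$ by

$$\xi_{ij}=\omega\,(2+h_{ij}(x)),\qquad\omega=\tfrac16(nd)^{-1/r}.$$

When $h(x)\in[-1,1]^{n\times d}$, these coordinates have joint norm at most $1/2$. By the homogeneity of $\phi$, there is $\kappa=\kappa(r)>0$ with

$$D_\phi\big(\omega(2+a),\omega(2+b)\big)\ge\frac{3\kappa}{nd}(a-b)^2,\qquad a,b\in[-1,1]. \tag{17}$$

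For small $\varepsilon$ and $\delta$, choose $\eta\asymp\max\{\delta^{s/p},\varepsilon^{1/(p-1)}\}$ such that

$$\gamma\eta^p>\Gamma\delta^s,\qquad\gamma\eta^{p-1}\ge8\varepsilon,\qquad \eta\le1/48. \tag{18}$$

Set $n=\lfloor\kappa/(36\varepsilon\eta)\rfloor$ and $\theta=1/(2n)$. Define $a_0=1$ and $a_i(h)=\max\{\rho_i(h)-\theta,0\}$. Let $Ph$ be the matrix with rows $a_{i-1}(h)v_i$, and let $G=I-P$. Finally, put

$$t(x)=\frac{\sigma-\sigma_0}{\eta},\qquad\chi(x)=\operatorname{sat}\big(t(x)+6a_n(h(x))-2\big),$$

$$g(x,y)=\kappa\,[G(h(x)),h(y)-h(x)]+2\varepsilon\eta\,\chi(x)\big(t(y)-t(x)\big). \tag{19}$$

The remaining data do not depend on $v$:

$$C=\{x:\tau=\tau_0,\ h(x)\in[-1,1]^{n\times d}\},\qquad
H=\Big\{x:t(x)+\frac{\tau-\tau_0}{\delta}=-1\Big\},$$

and $S=\operatorname{Proj}_H$. The point $x_0$ has $\sigma=\sigma_0$, $\tau=\tau_0$, $h=0$ and all other coordinates zero.

**Lemma 7.** *These data satisfy H1–H4, and $g$ is monotone on all of $X$.*

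**Proof of Lemma 7.** The bifunction is affine in $y$ and is a continuous function of finitely many coordinates. Hence H3 holds.

*Monotonicity.* Let $\Delta$ denote the value at $x$ minus the value at $y$. Since $(\Delta a_i)^2\le\frac1d\sum_j(\Delta h_{ij})^2$, we have

$$|\Delta P|^2+\frac1n(\Delta a_n)^2\le|\Delta h|^2. \tag{20}$$

Thus $G$ is $2$-Lipschitz, and

$$[\Delta G,\Delta h]\ge\tfrac12\big(|\Delta h|^2-|\Delta P|^2\big)\ge\frac{(\Delta a_n)^2}{2n}.$$

As $\operatorname{sat}$ is nondecreasing and $1$-Lipschitz,

$$\Delta\chi\,\Delta t\ge(\Delta\chi)^2-6\Delta\chi\,\Delta a_n\ge-9(\Delta a_n)^2.$$

By the choice of $n$,

$$g(x,y)+g(y,x)\le\Big(18\varepsilon\eta-\frac{\kappa}{2n}\Big)(\Delta a_n)^2\le0.$$

*Condition H2.* Let $x,y,z\in C$, and put $t_1=t(x)$, $t_2=t(y)$ and $t_3=t(z)$. Let $\bar t$ be the truncation of $t$ to $[-6,6]$, and let $U$ be a function with $U'(t)=\bar t$. We claim that

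$$\Delta\chi\,(t_3-t_2)\le4D_U(t_2,t_1)+4D_U(t_3,t_2)+36(\Delta a_n)^2. \tag{21}$$

Since $0\le a_n\le1$, we have $\chi=\operatorname{sign}t$ whenever $|t|\ge5$. Therefore

$$|\Delta\chi|\le\min\{2,\ |\bar t_1-\bar t_2|+6|\Delta a_n|\}. \tag{22}$$

We use only these two properties, which are symmetric under a change of sign. We may thus assume that $\Delta\chi>0$ and $t_3>t_2$. Then $t_1>-5$ and $t_2<5$.

Write $t_3-t_2=(\bar t_2-t_2)+w$. The first term vanishes unless $t_2<-6$, in which case

$$D_U(t_2,t_1)=\int_{t_2}^{t_1}(\bar t_1-\bar t)\,dt\ge\bar t_2-t_2.$$

Hence $\Delta\chi\,(\bar t_2-t_2)\le2D_U(t_2,t_1)$. If $w>0$, then

$$D_U(t_3,t_2)\ge\int_0^w\min\{t,1\}\,dt\ge\tfrac12\min\{w^2,w\}.$$

Considering the cases $w\le0$, $0<w\le1$ and $w>1$, we obtain

$$\Delta\chi\,w\le\tfrac12(\Delta\chi)^2+4D_U(t_3,t_2).$$

Finally, (22) and $(\bar t_1-\bar t_2)^2\le2D_U(t_2,t_1)$ give $\frac12(\Delta\chi)^2\le2D_U(t_2,t_1)+36(\Delta a_n)^2$. This proves (21).

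By (20), $72\varepsilon\eta(\Delta a_n)^2\le2\kappa|\Delta h|^2$. Consequently,

$$\begin{aligned}
g(x,z)-g(x,y)-g(y,z)&=\kappa[\Delta G,h(z)-h(y)]+2\varepsilon\eta\,\Delta\chi\,(t_3-t_2)\\
&\le3\kappa|\Delta h|^2+\kappa|h(z)-h(y)|^2\\
&\quad+8\varepsilon\eta\big(D_U(t_2,t_1)+D_U(t_3,t_2)\big).
\end{aligned}$$

By (16) and (18), the function $t\mapsto\phi(\sigma_0+\eta t)-8\varepsilon\eta U(t)$ is convex. So the $\sigma$-coordinate of $D(y,x)+D(z,y)$ bounds the terms with $D_U$. By (17), the $\xi$-coordinates bound the other terms. This proves H2.

*Condition H4.* Lemma 2 and the weak closedness of $H$ show that $S$ is Bregman relatively nonexpansive, with $F(S)=H$.

Let $h^*$ have rows $(1-(i-1)\theta)v_i$. Then $a_i(h^*)=1-i\theta$, so $G(h^*)=0$ and $a_n(h^*)=1/2$. Let $x^*$ have $t=-1$, $\tau=\tau_0$, $h=h^*$ and all other coordinates zero. Then $\chi(x^*)=0$, so $g(x^*,\cdot)=0$. Moreover, $x^*\in C\cap H$ and $\|x^*\|,\|x_0\|\le1$. □

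**Theorem 2.** *Let $X=\ell_r$ and $f=\|\cdot\|^r/r$, with $1<r<\infty$. Let $\varepsilon$ and $\delta$ be smaller than a suitable constant depending on $r$. Every randomized algorithm that finds an $(\varepsilon,\delta)$-solution with probability at least $1/2$ on all instances needs, in the worst case:*

*(i) $\gtrsim\min\{\varepsilon^{-1}\delta^{-s/p},\varepsilon^{-q}\}$ queries to $g$, even if $S$ is the Bregman projection onto a known hyperplane;*

*(ii) $\gtrsim\delta^{-s}$ queries to $S$, even if $g=0$.*

**Proof of Theorem 2.** (i) Use the instances of Lemma 7. If $\rho_l(h(x))\le\theta$ for all $l\ge i$, then $a_i,\dots,a_n$ vanish at $h(x)$, and $g(x,\cdot)$ involves only $v_1,\dots,v_i$. Lemma 6 therefore applies. Since

$$n\asymp\frac1{\varepsilon\eta}\asymp\min\{\varepsilon^{-1}\delta^{-s/p},\varepsilon^{-q}\},$$

it suffices to show that no $y\in C$ with $a_n(h(y))=0$ is an $(\varepsilon,\delta)$-solution. There are two cases.

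*Case 1: $t(y)\le1$.* Then $\chi(y)=-1$. Increasing the first coordinate of $y$ by one gives $u\in C$ with $g(y,u)=-2\varepsilon$. Hence $\operatorname{gap}(y)>\varepsilon$.

*Case 2: $t(y)>1$.* Put $z=Sy$, and suppose that $\|y-z\|\le\delta$. Then $|\tau_z-\tau_0|\le\delta$, so $z\in H$ implies $t(z)\le0$. The functional $\nabla f(y)-\nabla f(z)$ is normal to $H$, and therefore

$$\eta\big(\phi'(\sigma_y)-\phi'(\sigma_z)\big)=\delta\big(\phi'(\tau_0)-\phi'(\tau_z)\big). \tag{23}$$

By (16), the left side is at least $\gamma\eta^p$ and the right side is at most $\Gamma\delta^s$. This contradicts (18).

(ii) Now take $C=X$, $x_0=0$, $g=0$, $\theta=1/2$ and $n=\lfloor3\kappa/(8\Gamma\delta^s)\rfloor$. Let $x^*$ have $\tau=\tau_0$, $h=v$ and all other coordinates zero.

If $\rho_i(h(x))>1/2$ for every $i$, put $Sx=x^*$. Otherwise, take the first $i$ with $\rho_i(h(x))\le1/2$, and obtain $Sx$ from $x$ by two changes:

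- Replace the $i$th row of $h(x)$ by $v_i$.
- Replace $\tau$ by $\tau_0+2\delta$ if $\tau\le\tau_0$, and by $\tau_0-2\delta$ otherwise.

In this second case, $\|x-Sx\|\ge2\delta$. Since $D_\phi(a,\cdot)$ increases away from $a$, inequality (17) shows that the first change decreases $D(x^*,x)$ by at least

$$\frac{3\kappa}{nd}\sum_j\big(v_{ij}-\operatorname{sat}(h_{ij})\big)^2\ge\frac{3\kappa}{n}(1-\rho_i)^2\ge\frac{3\kappa}{4n}.$$

By (16), the second change increases it by at most $2\Gamma\delta^s\le3\kappa/(4n)$. Thus $F(S)=\{x^*\}$ and $D(x^*,Sx)\le D(x^*,x)$.

If $\|x_l-Sx_l\|\to0$, then $Sx_l=x^*$ eventually, so $x_l\to x^*$. Hence H4 holds. Lemma 6 applies to this oracle, and every $y$ with $\rho_n(h(y))\le1/2$ has $\|y-Sy\|>\delta$. □

Both families of bifunctions are affine in the second variable and jointly weakly continuous. They therefore satisfy conditions A1–A4 of [4]. We can now state the main theorem.

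**Theorem 3.** *Let $X=\ell_r$ and $f=\|\cdot\|^r/r$, with $1<r<\infty$. For instances satisfying H1–H4 and all sufficiently small $\varepsilon,\delta>0$,*

$$N_f(\varepsilon,\delta)\asymp\delta^{-\max\{2,r\}}+\varepsilon^{-1}\delta^{-\max\{2/r,\,r/2\}}.$$

**Proof of Theorem 3.** The right side is $\delta^{-s}+\varepsilon^{-1}\delta^{-s/p}$, so Theorem 1 gives the upper bound.

If $\varepsilon\ge\delta^{s/q}$, the first term dominates and Theorem 2(ii) applies. If $\varepsilon\le\delta^{s/q}$, the second term dominates and is at most $\varepsilon^{-q}$, so Theorem 2(i) applies. □

**Remark 1.** The lower bounds also hold for the larger pseudomonotone class of [4]. The proof of Theorem 1 uses monotonicity, and we do not claim (4) as an upper bound for that class.

## 4. Application

We now consider the setting of [4, Corollary 1], where $f=\frac12\|\cdot\|^2$ and $g(x,y)=\langle y-x,Ax\rangle$, with $A:X\to X^*$ monotone and Lipschitz on all of $X$. Bregman projections are then the generalized projections $\Pi$.

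Let $X$ be $2$-uniformly convex and $p$-uniformly smooth, and put $f_p=\|\cdot\|^p/p$. Xu's inequalities [19] state that

$$D_f(x,y)\gtrsim\|x-y\|^2,\qquad D_{f_p}(x,y)\lesssim\|x-y\|^p$$

on all of $X$. Since $\nabla f(y)=\|y\|^{2-p}\nabla f_p(y)$, the convexity of $t^p$ gives

$$D_f(x,y)\le\|y\|^{2-p}D_{f_p}(x,y)+\tfrac12\big(\|x\|-\|y\|\big)^2.$$

Thus $f$ is of type $(p,2)$.

**Corollary 1.** *Let $1<p\le2$ and $f=\frac12\|\cdot\|^2$. Consider the problems (1) that satisfy H4 and have $g(x,y)=\langle y-x,Ax\rangle$, with $A$ monotone and $1$-Lipschitz on $X$.*

*(i) If $X$ is $2$-uniformly convex and $p$-uniformly smooth, and $\varepsilon,\delta\in(0,1]$, then $O(\delta^{-2}+\varepsilon^{-1}\delta^{-2/p})$ evaluations of $A$ and $S$ suffice to find an $(\varepsilon,\delta)$-solution.*

*(ii) If $X=\ell_p$ and $\varepsilon,\delta$ are sufficiently small, then $\gtrsim\min\{\varepsilon^{-1}\delta^{-2/p},\varepsilon^{-2}\}$ evaluations of $A$ are necessary for success probability $1/2$. This holds even if $S=\Pi_H$ for a known hyperplane $H$.*

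*In particular, for small $\delta$ and $\varepsilon\le\delta^{2/p}$, the exact order in $\ell_p$ is $\varepsilon^{-1}\delta^{-2/p}$.*

**Proof of Corollary 1.** A fixed positive multiple of $g$ satisfies H1–H3, so (i) follows from Theorem 1.

For (ii), we modify (19). Take $(\sigma_0,\tau_0)=(0,\frac14)$ and $\kappa=1/64$, and let $\phi$ and $\Gamma$ be as above with $r=p$. Choose $\eta\asymp\max\{\varepsilon,\delta^{2/p}\}$ such that

$$16\varepsilon\le\eta\le1/48,\qquad\eta^p>(\Gamma+4)\delta^2.$$

Define $n$, $\theta$ and $d$ as before. By Dvoretzky's theorem [20], there is a linear map $E:\mathbb R^{n\times d}\to\ell_q$ with $2|h|\le\|Eh\|\le4|h|$. Put $h(x)=E^*\xi$, $C=\{\tau=\tau_0\}$ and $x_0=(0,\tau_0,0)$.

The operator corresponding to (19) is

$$Ax=\big(2\varepsilon\chi(x),\ 0,\ \kappa EG(E^*\xi)\big).$$

It is monotone by the argument of Lemma 7. By (20), its Lipschitz constant is at most

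$$32\kappa+2\varepsilon\big(\eta^{-1}+24\sqrt n\big)\le\tfrac12+2\varepsilon/\eta+\sqrt{\varepsilon/\eta}\le1.$$

By the Hahn–Banach theorem, $h^*=E^*\xi^*$ for some $\xi^*$ with $\|\xi^*\|\le1/2$. Hence $(-\eta,\tau_0,\xi^*)$ is a common solution in the unit ball.

The proof of Theorem 2(i) changes only at (23), which becomes

$$\eta\big(\phi'(\sigma_y)-\lambda\phi'(\sigma_z)\big)=\delta\big(\phi'(\tau_0)-\lambda\phi'(\tau_z)\big),\qquad\lambda=\big(\|z\|/\|y\|\big)^{2-p}.$$

Since $\sigma_y>\eta$ and $\sigma_z\le0$, the left side is at least $\eta^p$. Since $\|y\|\ge1/4$, we have $|\lambda-1|\le4\delta$, so the right side is at most $(\Gamma+4)\delta^2$. This is again a contradiction. □

## 5. Examples

**Example 1.** By Theorem 1, the equilibrium problem alone ($S=I$) needs $O(1/\varepsilon)$ queries, and the fixed-point problem alone ($g=0$) needs $O(\delta^{-s})$. Take $\varepsilon=1/T$ and $\delta=T^{-1/s}$, so that each costs $O(T)$. In $\ell_r$, Theorem 3 shows that the joint problem costs $\asymp T^{1+1/p}$. This is $T^{3/2}$ in $\ell_2$, and the exponent tends to $2$ as $r\downarrow1$.

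With equal tolerances and $1<r\le2$, the best worst-case guarantee after $N$ queries is

$$\max\{\operatorname{gap}(y),\|y-Sy\|\}\asymp N^{-r/(r+2)}.$$

For $r<2$, no choice of parameters in the algorithm of [4] can therefore guarantee the Hilbert space order $N^{-1/2}$.

**Example 2.** The bound (4) is attained for every pair $1<p\le2\le s<\infty$. On $\ell_2$, the kernel

$$f(\sigma,\tau,\xi)=\frac{|\sigma|^p}p+\frac{|\tau|^s}s+\frac{\|\xi\|^2}2$$

is of type $(p,s)$. The proofs of Lemma 7 and Theorem 2 use only the coordinatewise form of the kernel and the estimates (16) and (17). These estimates hold for the respective summands with $\sigma_0=\tau_0=0$ and $\omega=\frac16(nd)^{-1/2}$. Hence $N_f(\varepsilon,\delta)\asymp\delta^{-s}+\varepsilon^{-1}\delta^{-s/p}$ for small $\varepsilon$ and $\delta$.

## 6. Conclusions

For monotone Bregman–Lipschitz-type bifunctions, we have determined the query complexity of the common solution problem in $\ell_r$, with the kernel $\|\cdot\|^r/r$, up to constants depending on $r$. It can exceed the cost of both parts by a polynomial factor, and the optimal order is compatible with strong convergence to $\operatorname{Proj}_\Omega(x_0)$.

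These results count queries only, and the auxiliary problems in Algorithm 1 may be expensive to solve. The exact complexity for pseudomonotone bifunctions is not settled here.
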